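\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{de}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Convergence and Sharp Rates for Log-Linear Estimation\\ from Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riezler's Iterative Maximization algorithm estimates log-linear models from incomplete data. Its convergence theorem says that limit points of the parameters are critical, and is silent when the parameters escape to infinity. We analyze the algorithm without assuming that a limit point exists. For bounded property functions, the log-likelihood approaches its limit at the sharp rate $O(1/k)$, for every sample and every starting point. A polyhedral condition on the properties is necessary and sufficient for this rate always to improve to $o(1/k)$. Under that condition the whole sequence of distributions converges at a polynomial rate. Without it convergence can fail: in a model with six proof trees, from almost every starting point, the likelihood tends to its supremum while the conditional probability of a parse oscillates between $0$ and $1$. The probabilities of the observed sentences nevertheless converge for generic sample counts.
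\end{abstract}

\section{Introduction}

Log-linear models are used in natural language processing to rank the analyses that a grammar assigns to a sentence. When the training sentences come without analyses, the likelihood is in general not log-concave and has to be increased iteratively. The Iterative Maximization (IM) algorithm of Riezler \cite{Riezler,Thesis} does this by combining the E-step of the EM algorithm \cite{DLR} with one step of improved iterative scaling \cite{DDL}. Riezler proved that the likelihood never decreases and that every limit point of the parameter sequence is a critical point. The same conclusion was later obtained for the EM-IS algorithm, which takes several scaling steps per E-step (\cite[Theorem~2]{WSPZ}, \cite{WSZ}).

These theorems give no rate, and they do not say that the fitted model settles down. They are also empty when the parameters have no limit point, as happens whenever training drives the probability of some analysis to zero.

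Later work covers parts of this gap. The gradient inequality of {\L}ojasiewicz \cite{Loj} gives convergence and rates for bounded descent sequences \cite{AMA,AB}. This approach has been developed for EM in \cite{Noll} and, with a change of variables, for Bregman proximal methods in \cite{CFS}. For EM in exponential families, \cite{KKS} bounds the smallest of the first $k$ steps, measured in relative entropy, by $O(1/k)$. This does not bound the likelihood that remains to be gained. More is known for complete data, where the log-likelihood is concave. There, iterative scaling converges in distribution even if its parameters diverge \cite{DDL}, and the sharp rate $O(1/k)$ was recently proved, with explicit constants, for the Sinkhorn algorithm \cite{Wang}.\footnote{For a different non-concave problem with diverging parameters, softmax policy gradient, \cite{Mei} derives the rate $O(1/k)$ from a gradient inequality specific to that problem.} We know of no corresponding result for iterative scaling from incomplete data.

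This paper determines which of the complete-data guarantees survive. For bounded properties we prove that the rate $O(1/k)$ for the likelihood holds without concavity, identifiability or boundedness of the parameters. Convergence of the distributions does not survive in general, and we give an explicit counterexample. It does hold under a condition on the properties that we call saturation, and we show that saturation characterizes the models in which IM is always faster than $1/k$. A local form of this result needs no bound on the properties and contains Riezler's convergence theorem.

Section~\ref{Model} recalls the model and the algorithm. Section~\ref{Saturation} defines saturation and sets up our main example. The results are described in Sect.~\ref{Results}, and Sect.~\ref{Conclusion} discusses their scope. Formal statements and complete proofs are collected in the appendix.

\section{Log-Linear Models and Iterative Maximization}\label{Model}

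We use the incomplete-data framework of \cite{Riezler}. It consists of
\begin{itemize}
\item a finite or countably infinite set $\X$ of proof trees, partitioned into nonempty sets $X(y)$, one for each query (or sentence) $y$,
\item a strictly positive probability distribution $p_0$ on $\X$,
\item property functions $\nu=(\nu_1,\dots,\nu_n):\X\to\N^n$, where $\N=\{0,1,\dots\}$, with sum $\nu_\#=\sum_i\nu_i$,
\item a sample in which the queries $y_1,\dots,y_M$ occur $N_1,\dots,N_M\ge1$ times, with $N=\sum_jN_j$ and $w_j=N_j/N$.
\end{itemize}
We allow further queries that do not occur in the sample. We write $p[f]$ for the expectation of $f$ under $p$, $p(y)$ for $p(X(y))$, and $p[f\mid y]$ for the conditional expectation given $X(y)$. The model and its log-likelihood per token are
\[
p_\lambda(x)=Z_\lambda^{-1}e^{\lambda\cdot\nu(x)}p_0(x),\qquad
L(\lambda)=\sum_{j=1}^Mw_j\ln p_\lambda(y_j).
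\]
Throughout we assume that the normalizing constant $Z_\lambda$ is finite for all $\lambda\in\R^n$, and that each $\nu_i$ is positive on some tree of an observed query.\footnote{These assumptions make the algorithm well defined. The first is implicit in \cite{Riezler}, where parameters and updates range over all of $\R^n$.} We call the model \emph{bounded} if $\nu$ is bounded. This covers finite $\X$, such as the parses of a corpus under a finitely ambiguous grammar, and binary properties on any $\X$. It places no restriction on $\lambda$.

For a distribution $p$ with finite $p[\nu_\#]$ and all $p(y_j)>0$, put
\[
m(p)=p[\nu],\qquad c(p)=\sum_jw_j\,p[\nu\mid y_j],\qquad g(p)=c(p)-m(p).
\]
Then $\nabla L(\lambda)=g(p_\lambda)$. We call $p$ \emph{critical} if $g(p)=0$, whether or not $p$ has the form $p_\lambda$.

\begin{de}[IM algorithm \cite{Riezler}]
Given $\lambda$, let $\gamma_i$ be the unique real solution of
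\begin{equation}\label{step}
p_\lambda[\nu_ie^{\gamma_i\nu_\#}]=c_i(p_\lambda),\qquad i=1,\dots,n.
\end{equation}
An IM step replaces $\lambda$ by $\lambda+\gamma$. An IM sequence $\lambda^{(k)}$ is obtained by repeating this step from an arbitrary $\lambda^{(0)}\in\R^n$.
\end{de}

We abbreviate $p^{(k)}=p_{\lambda^{(k)}}$, $g^{(k)}=g(p^{(k)})$ and $L_k=L(\lambda^{(k)})$. The values $L_k$ are nondecreasing and have a limit $L_\infty\le0$. The gain that remains after $k$ steps is
\[
\delta_k=L_\infty-L_k .
\]
A \emph{limit distribution} is an $\ell^1$-limit of a subsequence of $p^{(k)}$.

\section{Saturated Sets of Properties}\label{Saturation}

Different property vectors can define the same family of distributions, and IM behaves differently for each of them. What matters is whether the linear inequalities obeyed by the property counts follow from their linear equations and their nonnegativity.

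\begin{de}
Let $P=\conv\nu(\X)$, and let $Q=\aff P\cap[0,\infty)^n$, where $\aff$ denotes the affine hull. Thus $P\subseteq Q$. A point of $P$ is \emph{regular} if $P$ and $Q$ coincide in a neighborhood of it. The model is \emph{saturated} if $P=Q$.
\end{de}

Points in the relative interior of $P$ are always regular. Indicators of the classes of a partition of $\X$, as in the example of \cite{Riezler}, give a saturated model. So do the rule counts on the derivation trees of a non-recursive context-free grammar.\footnote{This is the flow description of dynamic programs in \cite{MRC}. Every $z\in Q$ satisfies the equations that balance the expansions of each nonterminal against its occurrences. If rules are chosen with probabilities proportional to $z$, induction from the start symbol shows that the expected rule counts equal $z$. Hence $z\in P$.}

Table~\ref{example} shows a model that is not saturated. Its polytope $P$ is a tetrahedron. The edge joining $\nu(x_1)$ and $\nu(x_2)$ has only positive coordinates, so none of its points is regular.

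\begin{table}[htbp]
\centering
\begin{tabular}{c|c|rrrrr}
trees of $y_1$ & trees of $y_2$ & $\nu_1$ & $\nu_2$ & $\nu_3$ & $\nu_4$ & $\nu_5$\\ \hline
$x_1$ & $x_3$ & 3 & 1 & 300 & 100 & 1\\
$x_2$ & $x_4$ & 1 & 3 & 100 & 300 & 1\\
      & $x_5$ & 11 & 9 & 20 & 0 & 365\\
      & $x_6$ & 9 & 11 & 0 & 20 & 365
\end{tabular}
\caption{A model with six proof trees, uniform $p_0$, and the sample $y_1,y_1,y_2$}
\label{example}
\end{table}

In this model $p_\lambda(y_1)<1/2$ for all $\lambda$, although $y_1$ makes up two thirds of the sample. Training therefore removes probability from $x_5$ and $x_6$, and $L$ has no critical point in $\R^5$. To disambiguate $y_1$ we need to know what happens meanwhile to the relative probabilities of $x_1$ and $x_2$. We answer this at the end of the next section.

\section{Convergence without Parameter Limit Points}\label{Results}

We consider in turn the likelihood, the distribution on proof trees, and the probabilities of the queries.

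\subsection{Likelihood Values}

In every bounded model, every IM sequence satisfies
\[
\delta_k=O(1/k).
\]
Limit distributions always exist, and each is critical and has log-likelihood $L_\infty$ (Theorem~\ref{rate}). The same holds for EM-IS with any number of inner steps.

The proof rests on the inequality
\[
\|\nabla L(\lambda)\|_1\ge\kappa\,(\ell-L(\lambda)),
\]
which we establish for every level $\ell$ and for \emph{all} $\lambda\in\R^n$ whose log-likelihood is slightly below $\ell$. Since it does not matter where $\lambda$ lies, the iterates need not be localized.\footnote{The argument by semialgebraic curves follows that for the inequality $|x|\,|\nabla f(x)|\ge\kappa|f(x)-\ell|$ at infinity, see \cite{DG}. Here we need a lower bound on the smaller quantity $\sum_i|t_i\,\partial_if(t)|$, with some of the weights $t_i=e^{\lambda_i}$ tending to zero and others to infinity.} The rate cannot be improved (Theorem~\ref{cycle}). Nor can the bound on $\nu$ be dropped: with two unbounded properties, $\delta_k$ can tend to zero more slowly than any prescribed sequence (Theorem~\ref{slow}).

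\subsection{Distributions on Proof Trees}

In a bounded saturated model, every IM sequence converges to a critical distribution $q$, and for some $\varepsilon>0$
\[
\delta_k=O(k^{-1-\varepsilon}),\qquad \|p^{(k)}-q\|_1=O(k^{-\varepsilon/2}).
\]
This follows from a local statement that holds in every model, bounded or not (Theorem~\ref{convergence}). It suffices that finitely many trees keep their probabilities away from zero along a subsequence, and that the convex hull of their property vectors contains a regular point.

Regularity allows us to represent the iterates by bounded weights, which need not be the weights that the algorithm computes. We then apply the {\L}ojasiewicz inequality in the square roots of these weights.\footnote{The finite-length argument is that of \cite{AMA,AB}. The square-root substitution is familiar from multiplicative updates, see \cite{AW} and, for changes of variables in convergence proofs, \cite{CFS}. When $\lambda^{(k)}$ has a limit point, the standard argument suffices and no new representation is needed.}

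Conversely, every bounded model that is not saturated admits queries and a sample for which $\delta_k$ is not $o(1/k)$ from any starting point (Theorem~\ref{characterization}). Saturation can be enforced by adding redundant properties, one for each facet of $P$, which leaves the family of distributions unchanged (Corollary~\ref{cases}).

\subsection{Query Probabilities and Parse Rankings}

In every bounded model, the probabilities $p^{(k)}(y_j)$ of the observed queries converge from every starting point, provided that the counts $(N_1,\dots,N_M)$ avoid an algebraic hypersurface (Theorem~\ref{generic}).

The ranking of parses has no such guarantee. Consider again the model of Table~\ref{example}, and start from any $\lambda^{(0)}$ outside the subspace $\{\lambda_1=\lambda_2,\ \lambda_3=\lambda_4\}$. Then $L_k$ tends to $\sup L$ at the exact rate $1/k$, and both query probabilities tend to $1/2$. Yet
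\[
\liminf_{k\to\infty}p^{(k)}(x_1\mid y_1)=0,\qquad
\limsup_{k\to\infty}p^{(k)}(x_1\mid y_1)=1
\]
(Theorem~\ref{cycle}). The model becomes almost certain of each of the two parses infinitely often.\footnote{A generalized EM sequence that circles without converging was constructed in \cite{Boyles} by designing the update for this purpose. Here the update is the unmodified IM step. The planar vector field in our proof is a two-population replicator equation with self-interaction, a class in which cycles are known to occur \cite{SSH}.}

\section{Conclusion}\label{Conclusion}

We have extended the convergence theory of the IM algorithm to diverging parameters. For bounded properties the likelihood always converges at rate $O(1/k)$. Saturation decides whether a faster rate can be guaranteed, and it ensures convergence of the fitted distributions. In contrast to the complete-data case of \cite{DDL}, some hypothesis is needed for the latter.

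Our rates are asymptotic, with constants that depend on the model, the sample and the starting point. They measure the distance to $L_\infty$, which need not be a global or even a local maximum. Also, $P$ can have very many facets, so that adding a property for each is not always practical. It remains open whether a small set of added properties can always secure convergence.

\appendix

\section{Convergence and Rates: Statements and Proofs}

The letters $C$ and $\kappa$ denote positive constants that do not depend on $k$ and may change from line to line. In the weights $t_i=e^{\lambda_i}$ we write
\[
Z(t)=\sum_{x\in\X}p_0(x)t^{\nu(x)},\qquad Z_j(t)=\sum_{x\in X(y_j)}p_0(x)t^{\nu(x)},\qquad t^{\nu}=\prod_it_i^{\nu_i}.
\]
These functions are entire, and in a bounded model they are polynomials. In a bounded model all $p_\lambda$ lie in the finite-dimensional simplex $\Delta$ of distributions $q$ for which $q/p_0$ is a function of $\nu$.

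We use the following standard facts. For (S1)--(S4) see \cite{BCR,vdD}, for ({\L}) see \cite{Loj}, and for (F) see \cite{Schrijver}.
\begin{description}
\item[(S1)] Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. Semialgebraic subsets of $\R$ are finite unions of points and intervals. A semialgebraic surjection has a semialgebraic section.
\item[(S2)] A positive semialgebraic function $t(s)$ on $(0,s_0)$ has a convergent Puiseux expansion at $0$. In particular it is differentiable for small $s$, and $s\,t'(s)/t(s)$ has a finite limit as $s\to0$.
\item[(S3)] Any finite semialgebraic partition of the domain of a semialgebraic map can be refined into finitely many smooth semialgebraic manifolds, on each of which the map is smooth.
\item[(S4)] If a semialgebraic subset of $\R^M\times\R^M$ has dimension at most $M$, its fibers over the first factor are finite outside the zero set of some nonzero polynomial.
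\item[({\L})] If $\Phi$ is real analytic near $\bar s$, there are $\theta\in(0,1)$ and $\kappa>0$ such that $\|\nabla\Phi(s)\|_2\ge\kappa|\Phi(s)-\Phi(\bar s)|^\theta$ near $\bar s$.
\item[(F)] Let $V$ be an affine space, and let $f_1,\dots,f_l$ be affine functions on $V$ for which the set $\{f_1\ge0,\dots,f_l\ge0\}$ is nonempty. Every affine function that is nonnegative on this set is a nonnegative combination of $1,f_1,\dots,f_l$.
\end{description}
We also use the following elementary implication for a nonincreasing sequence $\delta_k\ge0$ and $\beta>0$:
\begin{equation}\label{recursion}
\delta_k-\delta_{k+1}\ge\kappa\delta_k^{1+\beta}\ \text{ for large }k
\quad\Longrightarrow\quad\delta_k=O(k^{-1/\beta}).
\end{equation}
Indeed, unless the sequence reaches zero, convexity gives
$\delta_{k+1}^{-\beta}-\delta_k^{-\beta}\ge\beta\delta_k^{-1-\beta}(\delta_k-\delta_{k+1})\ge\beta\kappa$.

\subsection{The Rate for Bounded Models}

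Lemma~\ref{onestep} compares the gain and the size of an IM step with the gradient. Part (a) is a quantitative form of the auxiliary-function bound of \cite{Riezler,DDL}.

\begin{lemma}\label{onestep}
Let $\gamma$ be the IM step at $\lambda$, let $p=p_\lambda$, and evaluate $m,c,g$ at $p$.
\begin{enumerate}
\item[(a)] If $B_i\ge\max(|g_i|,\,p[\nu_ie^{2\nu_\#}])$ for all $i$, then $L(\lambda+\gamma)-L(\lambda)\ge\sum_ig_i^2/(2B_i)$.
\item[(b)] $\|p_{\lambda+\gamma}-p\|_1\le2\|g\|_1$.
\item[(c)] The step $\gamma_i$ has the sign of $g_i$, and $m_i|e^{\gamma_i}-1|\le|g_i|$. Thus $e^{\gamma_i}$ lies between $1$ and $c_i/m_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $A_i(s)=sc_i-p[(\nu_i/\nu_\#)(e^{s\nu_\#}-1)]$, where trees with $\nu_\#=0$ contribute zero. For $\alpha\in\R^n$,
\begin{align*}
L(\lambda+\alpha)-L(\lambda)
&=\sum_jw_j\ln p[e^{\alpha\cdot\nu}\mid y_j]-\ln p[e^{\alpha\cdot\nu}]\\
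&\ge\alpha\cdot c-\ln p[e^{\alpha\cdot\nu}]&&\text{by concavity of $\ln$}\\
&\ge\alpha\cdot c-p[e^{\alpha\cdot\nu}-1]&&\text{as $\ln s\le s-1$}\\
&\ge\sum_iA_i(\alpha_i)&&\text{by convexity of $\exp$.}
\end{align*}
The function $A_i$ is concave, and by \eqref{step} it is maximal at $\gamma_i$. Moreover $A_i(0)=0$, $A_i'(0)=g_i$, and $-A_i''(s)=p[\nu_i\nu_\#e^{s\nu_\#}]\le B_i$ for $|s|\le1$. Hence $A_i(\gamma_i)\ge A_i(g_i/B_i)\ge g_i^2/(2B_i)$, which proves (a).

By \eqref{step}, $p[\nu_i(e^{\gamma_i\nu_\#}-1)]=g_i$. Wherever $\nu_i>0$, the integrand has the sign of $\gamma_i$. So $\gamma_i$ and $g_i$ have the same sign, and
\[
p\big[\nu_i\,|e^{\gamma_i\nu_\#}-1|\big]=|g_i|.
\]
Since $\nu_\#\ge1$ wherever $\nu_i>0$, this gives (c).

Let $f=e^{\gamma\cdot\nu}$. If $\nu_\#(x)>0$, then $\gamma\cdot\nu(x)$ is a convex combination of the numbers $\gamma_i\nu_\#(x)$ with $\nu_i(x)\ge1$. Therefore $|f-1|\le\sum_i\nu_i|e^{\gamma_i\nu_\#}-1|$ everywhere, and $p[|f-1|]\le\|g\|_1$. As $p_{\lambda+\gamma}=fp/p[f]$, we obtain
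$\|p_{\lambda+\gamma}-p\|_1\le|1-p[f]|+p[|f-1|]\le2\|g\|_1$.
\end{proof}

In particular $L_k\ge L_0$. All terms of $L$ are nonpositive and $w_j\ge1/N$, so
\begin{equation}\label{floor}
p^{(k)}(y_j)\ge e^{NL_0}\qquad\text{for all }j,k.
\end{equation}
If $\nu_\#\le d$, we may take $B_i=de^{2d}$. Thus in a bounded model
\begin{equation}\label{gain}
\delta_k-\delta_{k+1}\ge\kappa\|g^{(k)}\|_1^2 .
\end{equation}

Lemma~\ref{gradient} bounds the gradient from below, uniformly over a set of parameters that may be unbounded.

\begin{lemma}\label{gradient}
In a bounded model, for every $\ell\in\R$ there are $\eta,\kappa>0$ such that
\[
\|\nabla L(\lambda)\|_1\ge\kappa(\ell-L(\lambda))
\qquad\text{for all }\lambda\in\R^n\text{ with }\ell-\eta<L(\lambda)<\ell .
\]
\end{lemma}

\begin{proof}
The function $f(t)=\prod_j(Z_j(t)/Z(t))^{N_j}=e^{NL(\lambda)}$ is rational and smooth on $(0,\infty)^n$. Put
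\[
D(t)=\sum_i|t_i\,\partial_if(t)|=Nf(t)\,\|\nabla L(\lambda)\|_1,
\]
and let $S_s=\{t\in(0,\infty)^n:f(t)=e^{N\ell}-s\}$. By (S1), $S_s$ is either empty for all small $s>0$ or nonempty for all small $s>0$. In the first case there is nothing to prove.

In the second case $\psi(s)=\inf_{S_s}D$ is semialgebraic, and (S1) provides a semialgebraic curve $t(s)\in S_s$ with $D(t(s))\le\psi(s)+s^2$. By (S2) there is $E>0$ with $|t_i'(s)/t_i(s)|\le E/s$ for all $i$ and all small $s$. Differentiating $f(t(s))=e^{N\ell}-s$ gives
\[
1=\Big|\sum_it_i(s)\,\partial_if(t(s))\,\frac{t_i'(s)}{t_i(s)}\Big|
\le\frac Es\,\big(\psi(s)+s^2\big).
\]
Hence $\psi(s)\ge s/(2E)$ for small $s$. For $t\in S_s$ we have $s=f(t)(e^{N(\ell-L(\lambda))}-1)\ge Nf(t)(\ell-L(\lambda))$. The claim follows with $\kappa=1/(2E)$.
\end{proof}

Together the two lemmas give the general rate.

\begin{theorem}[Rate]\label{rate}
In a bounded model, every IM sequence satisfies
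\[
\delta_k=O(1/k),\qquad\|g^{(k)}\|_1=O(k^{-1/2}),\qquad\min_{k\le l<2k}\|g^{(l)}\|_1=O(1/k).
\]
It has a limit distribution, and every limit distribution $q$ is critical and satisfies $\sum_jw_j\ln q(y_j)=L_\infty$.
\end{theorem}

\begin{proof}
Lemma~\ref{gradient} with $\ell=L_\infty$ and \eqref{gain} give $\delta_k-\delta_{k+1}\ge\kappa\delta_k^2$ for large $k$. By \eqref{recursion}, $\delta_k=O(1/k)$. Summing \eqref{gain} gives $\sum_{l\ge k}\|g^{(l)}\|_1^2\le C/k$, which implies both gradient bounds. The remaining claims follow from the compactness of $\Delta$, from \eqref{floor}, and from the continuity of $g$ and of the log-likelihood on the part of $\Delta$ where all $q(y_j)>0$.
\end{proof}

Only \eqref{gain} was used about the algorithm. The proof of Lemma~\ref{onestep}(a) in fact bounds the EM objective $\alpha\cdot c-\ln p[e^{\alpha\cdot\nu}]$ from below at $\alpha=\gamma$, and further scaling steps with the same $c$ do not decrease this objective \cite{DDL}. So Theorem~\ref{rate} also holds for EM-IS with any positive number of improved iterative scaling steps per E-step.

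\subsection{Convergence near Regular Points}

In Lemma~\ref{weights} and Theorem~\ref{convergence} the model need not be bounded. The lemma shows that regularity yields a representation by bounded weights.

\begin{lemma}\label{weights}
Let $F\subseteq\X$ be finite, let $\conv\nu(F)$ contain a regular point, and let $b>0$. There is $T>0$ such that every $p_\lambda$ with $\min_Fp_\lambda\ge b$ equals $p_\mu$ for some $\mu\in\R^n$ with $\max_ie^{\mu_i}\le T$ and $Z_\mu\ge1/T$.
\end{lemma}

\begin{proof}
Let $\bar z$ be the regular point. Choose $\rho>0$ such that the polytope
\[
R=\{z\in\aff P:\ z_i\ge0\text{ and }|z_i-\bar z_i|\le\rho\text{ for all }i\}
\]
lies in $P$. The affine function $h(z)=\ln Z_\lambda-\lambda\cdot z$ satisfies
\[
h(\nu(x))=\ln\frac{p_0(x)}{p_\lambda(x)}\ge\ln p_0(x).
\]
Each vertex of $R$ is a fixed finite convex combination of vectors $\nu(x)$. So $h\ge-C_1$ on $R$, with $C_1$ independent of $\lambda$. Also $h\le\ln(1/b)$ on $\nu(F)$, and hence at $\bar z$.

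By (F), on $\aff P$ we can write
\[
h(z)+C_1=\alpha_0+\sum_i\Big(\alpha_iz_i+\beta_i^+(\rho+z_i-\bar z_i)+\beta_i^-(\rho-z_i+\bar z_i)\Big)
\]
with nonnegative coefficients. Evaluation at $\bar z$ gives
\[
\sum_i\alpha_i\bar z_i+\rho\sum_i(\beta_i^++\beta_i^-)\le C_1+\ln(1/b).
\]
Set $\mu_i=-\alpha_i-\beta_i^++\beta_i^-$. Then $(\lambda-\mu)\cdot z$ is constant on $\aff P$, so $p_\mu=p_\lambda$. The last display gives $\mu_i\le C_2$ and $\mu\cdot\bar z\ge-C_2$, with $C_2$ independent of $\lambda$. Some $x\in F$ has $\mu\cdot\nu(x)\ge\mu\cdot\bar z$, and thus $Z_\mu\ge e^{-C_2}\min_Fp_0$.
\end{proof}

The step \eqref{step} depends on $\lambda$ only through $p_\lambda$. We may therefore analyze each step in the representation just obtained.

\begin{theorem}[Convergence]\label{convergence}
Let $F\subseteq\X$ be finite, and let $\conv\nu(F)$ contain a regular point. Suppose that an IM sequence satisfies $\limsup_k\min_{x\in F}p^{(k)}(x)>0$. Then $\sum_k\|p^{(k+1)}-p^{(k)}\|_1<\infty$, the limit $q$ of $p^{(k)}$ is critical, and for some $\varepsilon>0$
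\[
\delta_k=O(k^{-1-\varepsilon}),\qquad\|p^{(k)}-q\|_1=O(k^{-\varepsilon/2}).
\]
Moreover, $\lambda_i^{(k)}$ has a finite limit for every $i$ with $q[\nu_i]>0$.
\end{theorem}

\begin{proof}
Choose $b>0$ such that $\min_Fp^{(k)}\ge2b$ for infinitely many $k$. Call $k$ \emph{admissible} if $\min_Fp^{(k)}\ge b$. By Lemma~\ref{weights} and \eqref{floor}, for admissible $k$ the distribution $p^{(k)}$ is represented by a positive weight vector $t^{(k)}$ in the compact set
\[
K=\{t\in[0,T]^n:\ Z(t)\ge1/T,\ \ Z_j(t)\ge e^{NL_0}Z(t)\text{ for all }j\}.
\]
The function $\tilde L(t)=\sum_jw_j\ln(Z_j(t)/Z(t))$ is analytic near $K$. For the distribution $p$ represented by $t\in K$,
\[
|g_i(p)|=t_i|\partial_i\tilde L(t)|\le Ct_i,\qquad
p[\nu_ie^{2\nu_\#}]=\frac{e^2t_i\,(\partial_iZ)(e^2t)}{Z(t)}\le Ct_i .
\]

Put $\Phi(s)=\tilde L(s_1^2,\dots,s_n^2)$ and $G_k=\|\nabla\Phi(\sqrt{t^{(k)}})\|_2$, with square roots taken coordinatewise. Then $G_k^2=4\sum_i(g_i^{(k)})^2/t_i^{(k)}$. Lemma~\ref{onestep} with $B_i=Ct_i^{(k)}$ gives, for admissible $k$,
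\begin{equation}\label{two}
\delta_k-\delta_{k+1}\ge\kappa G_k^2,\qquad
\|p^{(k+1)}-p^{(k)}\|_1\le2\|g^{(k)}\|_1\le CG_k .
\end{equation}

Cover the compact set $\{s\in\sqrt K:\Phi(s)=L_\infty\}$ by finitely many open neighborhoods as in ({\L}). On the rest of $\sqrt K$, the function $|\Phi-L_\infty|$ is bounded away from zero. Increasing the exponents if necessary, we obtain $\theta\in(1/2,1)$ with
\begin{equation}\label{loj}
G_k\ge\kappa\delta_k^\theta\qquad\text{for all large admissible }k.
\end{equation}
For such $k$ with $\delta_k>0$, concavity, \eqref{two} and \eqref{loj} yield
\begin{equation}\label{telescope}
\delta_k^{1-\theta}-\delta_{k+1}^{1-\theta}\ge(1-\theta)\delta_k^{-\theta}(\delta_k-\delta_{k+1})\ge\kappa G_k .
\end{equation}
If $\delta_k=0$, then $G_k=0$ by \eqref{two}, so the inequality between the outer terms still holds.

Take a large $k_0$ with $\min_Fp^{(k_0)}\ge2b$. If $k_0,\dots,k$ are admissible, then \eqref{two} and \eqref{telescope} give $\|p^{(k+1)}-p^{(k_0)}\|_1\le C\delta_{k_0}^{1-\theta}$, with $C$ independent of $k_0$ and $k$. For $k_0$ large enough this is at most $b$, so that $k+1$ is admissible. By induction all $k\ge k_0$ are admissible. Consequently $\sum_{l\ge k}G_l\le C\delta_k^{1-\theta}$ for $k\ge k_0$. The sequence thus has finite length and a limit $q$ with $\|p^{(k)}-q\|_1\le C\delta_k^{1-\theta}$.

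By \eqref{two}, \eqref{loj} and \eqref{recursion}, $\delta_k=O(k^{-1/(2\theta-1)})$. Both rates follow with $\varepsilon=(2-2\theta)/(2\theta-1)$.

Every limit point of $t^{(k)}$ in $K$ represents $q$, and $m$ and $g$ are continuous functions of $t\in K$. So $m(p^{(k)})\to m(q)$ and $g(q)=\lim g^{(k)}=0$. Finally $\sum_k\|g^{(k)}\|_1<\infty$ by \eqref{two}. If $m_i(q)>0$, Lemma~\ref{onestep}(c) shows that the steps in $\lambda_i$ are absolutely summable.
\end{proof}

Corollary~\ref{cases} lists three cases in which the hypothesis holds. The first contains the convergence theorem of \cite{Riezler}.

\begin{corollary}\label{cases}
\mbox{}
\begin{enumerate}
\item[(a)] If an IM sequence has a strictly positive limit distribution, in particular if $\lambda^{(k)}$ has a limit point, then the conclusions of Theorem~\ref{convergence} hold and $\lambda^{(k)}$ converges to a critical point of $L$.
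\item[(b)] If the model is saturated and $\nu$ is bounded on $X(y_j)$ for at least one $j$, then the conclusions of Theorem~\ref{convergence} hold for every IM sequence.
\item[(c)] If the model is bounded and every query is observed, then finitely many properties can be added so that the family $\{p_\lambda\}$ is unchanged and (b) applies.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Write a relative interior point of $P$ as a finite convex combination of property vectors, and let $F$ consist of the corresponding trees. Theorem~\ref{convergence} applies, and $q$ is strictly positive. So $q[\nu_i]>0$ for all $i$.

(b) By \eqref{floor}, one of the finitely many level sets of $\nu$ in $X(y_j)$ has probability bounded away from zero along a subsequence. A fixed tree $x$ in this set has a fixed positive share of that probability. Take $F=\{x\}$.

(c) For each facet of the rational polytope $P$, choose an affine function $f$ with integer coefficients such that $f\ge0$ is the facet inequality in $\aff P$, and add the property $f\circ\nu$. It takes values in $\N$ and is not identically zero. The new properties are affine in $\nu$, so the family is unchanged. If a point in the affine hull of the extended vectors has nonnegative coordinates, then its first $n$ coordinates lie in $\aff P$ and satisfy all facet inequalities of $P$. So the extended model is saturated.
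\end{proof}

Theorem~\ref{characterization} shows that saturation is exactly what is needed to improve on Theorem~\ref{rate} for all data. By \emph{data} we mean a partition of $\X$ into queries and a sample, subject to the assumptions of Sect.~\ref{Model}. Unobserved queries are allowed.

\begin{theorem}\label{characterization}
Fix $\X$, $p_0$ and a bounded $\nu$, no component of which vanishes identically. The following are equivalent.
\begin{enumerate}
\item[(i)] The model is saturated.
\item[(ii)] For all data and all starting points, $p^{(k)}$ converges and $\delta_k=O(k^{-1-\varepsilon})$ for some $\varepsilon>0$.
\item[(iii)] For all data there is a starting point with $\delta_k=o(1/k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Corollary~\ref{cases}(b) shows that (i) implies (ii), which implies (iii).

Suppose that $P\ne Q$. If a coordinate $z_i$ vanishes on a facet of $P$, then $z_i\ge0$ is the inequality of that facet in $\aff P$. So there is a facet on which no coordinate vanishes identically. Choose one tree for each vertex of this facet, and make it the only tree of a query that is observed once. Let all other trees form an unobserved query. Then $c(p)$ is a constant vector $\bar z$, which lies on the facet and has positive coordinates. Moreover $L(\lambda)=\lambda\cdot\bar z-\ln Z_\lambda+\text{const}$.

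Consider any IM sequence and a limit distribution $q$. By Theorem~\ref{rate}, $q[\nu]=\bar z$. Hence $q(x_*)=0$ for a fixed tree $x_*$ whose property vector is off the facet. It also follows that $\sum_xq(x)\ln(q(x)/p_\lambda(x))+L(\lambda)$ does not depend on $\lambda$. Passing to the subsequence that tends to $q$ in $\Delta$, we find that its value is $L_\infty$. With $d=\max\nu_\#$, Jensen's inequality now gives
\begin{equation}\label{lower}
\delta_k=\sum_xq(x)\ln\frac{q(x)}{p^{(k)}(x)}\ge-\ln p^{(k)}(\supp q)
\ge p^{(k)}(x_*)\ge p_0(x_*)\,e^{-2d\|\lambda^{(k)}\|_\infty}.
\end{equation}

Since $g^{(k)}\to0$ and $m_i(p^{(k)})\to\bar z_i>0$, Lemma~\ref{onestep}(c) gives $\|\lambda^{(k+1)}-\lambda^{(k)}\|_\infty\le C\|g^{(k)}\|_1$ for large $k$. By \eqref{gain} and the Cauchy--Schwarz inequality,
\[
\sum_{l=k}^{2k-1}\|\lambda^{(l+1)}-\lambda^{(l)}\|_\infty\le C\sqrt{k\delta_k}.
\]
If $\delta_k=o(1/k)$, summation over dyadic blocks yields $\|\lambda^{(k)}\|_\infty=o(\ln k)$. Then \eqref{lower} gives $\delta_k\ge k^{-o(1)}$, a contradiction. So (iii) fails.
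\end{proof}

\subsection{Generic Samples}

Theorem~\ref{generic} does not require saturation. It rests on a finiteness property of critical distributions, akin to the finiteness of the maximum likelihood degree \cite{HS}.

\begin{theorem}\label{generic}
Fix a bounded model and the queries $y_1,\dots,y_M$. There is a nonzero polynomial $\Pi$ with the following property. If $\Pi(N_1,\dots,N_M)\ne0$, then $(p^{(k)}(y_j))_{j\le M}$ converges for every IM sequence, and only finitely many limits occur.
\end{theorem}

\begin{proof}
The closure $\mathcal E$ of $\{p_\lambda\}$ in $\Delta$ is semialgebraic, because $p_\lambda$ is a rational function of $t$. Let $\Sigma$ be the semialgebraic set of pairs $(u,q)\in(0,\infty)^M\times\mathcal E$ with all $q(y_j)>0$ and
\begin{equation}\label{crit}
\sum_ju_j\big(q[\nu\mid y_j]-q[\nu]\big)=0.
\end{equation}
Let $\Gamma$ be its image under $(u,q)\mapsto(u,\pi)$, where $\pi_j=q(y_j)$. By (S1) and (S3), $\Gamma$ is a finite union of smooth semialgebraic manifolds $S$, each carrying a smooth section $(u,\pi)\mapsto(u,q)\in\Sigma$ along which $\supp q$ is constant.

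For $q\in\mathcal E$, the function $\ln(q/p_0)$ on $\supp q$ is a limit of affine functions of $\nu$. These form a finite-dimensional linear space, so it is one of them. Hence along a smooth path in $S$ the derivative of $\ln q$ on $\supp q$ is affine in $\nu$. It has $q$-mean zero, and so equals $v\cdot(\nu-q[\nu])$ for some $v\in\R^n$. The derivative of $\ln\pi_j$ is then $v\cdot(q[\nu\mid y_j]-q[\nu])$.

By \eqref{crit}, the form $\sum_ju_j\,d\ln\pi_j$ therefore vanishes on $S$, and so does its exterior derivative $\sum_jdu_j\wedge d\ln\pi_j$. The latter form is nondegenerate on $(0,\infty)^{2M}$, which forces $\dim S\le M$. By (S4) there is a nonzero polynomial $\Pi$ such that the fiber $\Gamma_u$ is finite whenever $\Pi(u)\ne0$.

Take $u=(N_1,\dots,N_M)$. By Theorem~\ref{rate} and the compactness of $\Delta$, all limit points of the bounded sequence $(p^{(k)}(y_j))_j$ lie in $\Gamma_u$. Its increments tend to zero by Lemma~\ref{onestep}(b). A bounded sequence with finitely many limit points and vanishing increments converges.
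\end{proof}

\subsection{Two Counterexamples}

Both examples have two queries and the sample $y_1,y_1,y_2$, so every query is observed. The trees of $y_2$ are copies of the trees of $y_1$, with the same $\nu$ and $p_0$, together with some \emph{extra} trees. Let $r=r(\lambda)$ be the probability of the extra trees divided by $p_\lambda(y_1)$. Let $a$ and $b$ be the conditional means of $\nu$ on $X(y_1)$ and on the extra trees. Then $p_\lambda(y_1)=1/(2+r)$, and
\begin{equation}\label{Lr}
L=\tfrac13\ln(1+r)-\ln(2+r),\qquad\frac{dL}{dr}=-\frac{1+2r}{3(1+r)(2+r)}.
\end{equation}
With $\alpha=r/(2+r)$ and $\beta=r/(3+3r)$ we have
\begin{equation}\label{mc}
m=a+\alpha(b-a),\qquad c=a+\beta(b-a),\qquad\alpha-\beta=\frac{r(1+2r)}{3(1+r)(2+r)}>0.
\end{equation}
By \eqref{Lr}, $r_k=r(\lambda^{(k)})$ is nonincreasing. If $r_k\to0$, then $L_\infty=\sup L=-\ln2$ and $\delta_k\sim r_k/6$.

Theorem~\ref{cycle} shows that the rate in Theorem~\ref{rate} is attained and that the distributions can fail to converge.

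\begin{theorem}[Oscillation]\label{cycle}
In the model of Table~\ref{example}, let $\lambda^{(0)}_1\ne\lambda^{(0)}_2$ or $\lambda^{(0)}_3\ne\lambda^{(0)}_4$. Then $L_\infty=\sup L$ and $\delta_k=\Theta(1/k)$, while $p^{(k)}(x_1\mid y_1)$ has lower limit $0$ and upper limit $1$.
\end{theorem}

\begin{proof}
\emph{Step 1: coordinates.} Put
\[
u=(\lambda_1-\lambda_2)+100(\lambda_3-\lambda_4),\qquad v=(\lambda_1-\lambda_2)+10(\lambda_3-\lambda_4),
\]
and $z=(u,v)$, $\xi=\tanh u$, $\zeta=\tanh v$, $\sigma=(\xi^2+\zeta^2)^{1/2}$. We write $|z|$ for the Euclidean norm, and a subscript $k$ for the value of these quantities at $\lambda^{(k)}$. The hypothesis says that $z_0\ne0$.

The odds of $x_1$ against $x_2$ are $e^{2u}$, and those of $x_5$ against $x_6$ are $e^{2v}$. So $p_\lambda(x_1\mid y_1)=(1+\xi)/2$, and
\begin{align*}
a&=\big(2+\xi,\ 2-\xi,\ 100(2+\xi),\ 100(2-\xi),\ 1\big),\\
b&=\big(10+\zeta,\ 10-\zeta,\ 10(1+\zeta),\ 10(1-\zeta),\ 365\big).
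\end{align*}
The ratios $\rho_i=b_i/a_i$ lie in $(0,365]$, and
\begin{equation}\label{rho}
\rho_2-\rho_1=\frac{20\xi-4\zeta}{4-\xi^2},\qquad\rho_4-\rho_3=\frac{2\xi-4\zeta}{10(4-\xi^2)}.
\end{equation}
Every tree has $\nu_\#=405$. By \eqref{step} and \eqref{mc},
\[
\gamma_i=-\frac{\varphi(\rho_i)}{405},\qquad\text{where}\quad
\varphi(\rho)=\ln\frac{1-\alpha+\alpha\rho}{1-\beta+\beta\rho}.
\]
We have $\varphi(1)=0$ and
\begin{equation}\label{phi}
\varphi'(\rho)=\frac{\alpha-\beta}{(1-\alpha+\alpha\rho)(1-\beta+\beta\rho)}=\frac r6\,\big(1+O(r)\big)
\end{equation}
as $r\to0$, uniformly for $0\le\rho\le365$. For all $r,\rho>0$ we also have $0<\rho\varphi'(\rho)\le\alpha\rho/(1-\alpha+\alpha\rho)\le1$.

\emph{Step 2: the likelihood.} By \eqref{mc}, $g_5=-364(\alpha-\beta)$. Since $g^{(k)}\to0$, we get $r_k\to0$. By \eqref{phi} the step $\gamma$ is $O(r_k)$, so that $r_{k+1}=r_k(1+O(r_k))$. Thus $1/r_{k+1}-1/r_k=O(1)$, and $r_k\ge\kappa/k$. Together with Theorem~\ref{rate}, this proves the claims about $L_\infty$ and $\delta_k$.

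\emph{Step 3: the origin is never reached.} The bound $\rho\varphi'(\rho)\le1$ gives $|\varphi(\rho)-\varphi(\rho')|\le|\ln(\rho/\rho')|$. Since $|\artanh(s\xi)|\le|u|$ and $|\artanh(s\zeta)|\le|v|$ can be sharpened by convexity to $s|u|$ and $s|v|$ for $0\le s\le1$, both $|\ln(\rho_1/\rho_2)|$ and $|\ln(\rho_3/\rho_4)|$ are at most $|u|+2|v|$. Therefore
\[
\|z_{k+1}-z_k\|_\infty\le\tfrac{303}{405}\,\|z_k\|_\infty ,
\]
and $z_k\ne0$ for all $k$.

\emph{Step 4: escape to infinity.} Put $h=r/(1215(4-\xi^2))$. Then $h_k=\Theta(r_k)$, so $h_k\to0$ and $\sum_kh_k=\infty$. By \eqref{rho}, \eqref{phi} and the mean value theorem,
\[
\gamma_1-\gamma_2=h\,(1+O(r))\,(10\xi-2\zeta),\qquad
\gamma_3-\gamma_4=h\,(1+O(r))\,\frac{\xi-2\zeta}{10}.
\]
It follows that
\begin{equation}\label{planar}
z_{k+1}-z_k=h_k\big(V(z_k)+O(r_k\sigma_k)\big),\qquad V(z)=(20\xi-22\zeta,\ 11\xi-4\zeta).
\end{equation}

Consider the function
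\[
W(z)=11\ln\cosh u+22\ln\cosh v-6\xi\zeta .
\]
It vanishes at $0$. Since $\ln\cosh u=-\frac12\ln(1-\xi^2)\ge\xi^2/2$, and likewise for $v$, it is positive elsewhere. Its Hessian is bounded, and
\[
\nabla W=\big(11\xi-6\zeta(1-\xi^2),\ 22\zeta-6\xi(1-\zeta^2)\big)=O(\sigma).
\]
Multiplying out, we find
\begin{align*}
\nabla W\cdot V
&=154\xi^2+44\zeta^2-66\xi^2\zeta^2-\xi\zeta\big(120(1-\xi^2)-24(1-\zeta^2)\big)\\
&\ge88\xi^2+44\zeta^2-120|\xi\zeta|\\
&\ge\sigma^2,
\end{align*}
where the last step uses $87\cdot43>60^2$. Taylor's formula and \eqref{planar} now give, for large $k$,
\[
W(z_{k+1})-W(z_k)\ge h_k\sigma_k^2\,(1-Cr_k)\ge\tfrac12h_k\sigma_k^2 .
\]
By Step 3, $W(z_k)$ is thus eventually bounded below by a positive constant. Then so is $\sigma_k$. As $\sum_kh_k=\infty$, we conclude that $W(z_k)\to\infty$, and hence $|z_k|\to\infty$.

\emph{Step 5: rotation.} We have $u\tanh u\ge|u|-1$ for all $u$. So \eqref{planar} gives, for large $k$,
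\begin{align*}
u_kv_{k+1}-v_ku_{k+1}
&=h_k\big(u_k(11\xi_k-4\zeta_k)-v_k(20\xi_k-22\zeta_k)+O(r_k|z_k|)\big)\\
&\ge h_k\big(7|u_k|+2|v_k|-33-Cr_k|z_k|\big)\\
&\ge h_k|z_k| .
\end{align*}
Let $\vartheta_k\in(-\pi,\pi]$ be the angle from $z_k$ to $z_{k+1}$. Since $|z_{k+1}-z_k|\le Ch_k\to0$ and $|z_k|\to\infty$, we have $\vartheta_k\to0$ and $|z_{k+1}|/|z_k|\to1$. The last display shows that $\vartheta_k\ge\sin\vartheta_k\ge h_k/|z_{k+1}|>0$ for large $k$. Hence
\[
\ln|z_{k+1}|-\ln|z_k|\le\frac{|z_{k+1}-z_k|}{|z_k|}\le C\vartheta_k ,
\]
and $\sum_k\vartheta_k=\infty$. The polar angle of $z_k$ therefore tends to infinity with increments that tend to zero, and every unit vector is a limit point of $z_k/|z_k|$. It follows that $\limsup u_k=+\infty$ and $\liminf u_k=-\infty$, which proves the last claim.
\end{proof}

Finally, Theorem~\ref{slow} shows that no rate holds for all unbounded models.

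\begin{theorem}\label{slow}
For every positive sequence $\eta_k\to0$ there is a model with two properties, satisfying the assumptions of Sect.~\ref{Model}, in which every IM sequence has $L_\infty=\sup L$ and $\delta_k\ge\eta_k$ for all large $k$.
\end{theorem}

\begin{proof}
Put $T_k=1/(7\eta_k)$. For each integer $l\ge1$, only finitely many $k$ satisfy $2l\le T_k<2l+2$. Choose positive integers $j_1<j_2<\cdots$ with $j_l\ge2k$ for all those $k$. Then
\[
H(\tau)=\sum_{l\ge1}(\tau/l)^{j_l}
\]
is entire and increasing on $(0,\infty)$, and $H(T_k)\ge4^k$ for large $k$.

Give $y_1$ a single tree, with property vector $(2,2)$ and weight $1$. As extra trees take one with vector $(1,1)$ and weight $1$, and for each $l$ one with vector $(j_l+2,j_l+3)$ and weight $l^{-j_l}$. Let $p_0$ be proportional to the weights. Then $Z_\lambda$ is always finite, and
\[
r=1/\tau+\omega H(\tau),\qquad\text{where }\tau=e^{\lambda_1+\lambda_2},\quad\omega=e^{\lambda_2}.
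\]
All queries are observed, so $c_i/m_i$ is a weighted mean of the ratios $w_j/p(y_j)$. By \eqref{floor} and Lemma~\ref{onestep}(c), all steps of an IM sequence satisfy
\begin{equation}\label{boundedsteps}
1/3\le e^{\gamma_i}\le C.
\end{equation}

We first show that $r_k\to0$. Suppose that $r_k\ge r_*>0$ for all $k$. If $\tau_k>2/r_*$, the tree with vector $(1,1)$ carries less than half of the probability of the extra trees. The others have both coordinates at least $3$, so $b_i>2=a_i$ for $i=1,2$. By \eqref{mc} and Lemma~\ref{onestep}(c), $\tau$ then decreases in the next step. With \eqref{boundedsteps} it follows that $\tau_k$ is bounded above. Also $\tau_k\ge1/r_0$ and $\omega_k\le r_0/H(1/r_0)$. Hence
\[
p^{(k)}[e^{3\nu_\#}]=e^{12}\,\frac{2+r(\lambda^{(k)}+(3,3))}{2+r_k}
\]
is bounded, and by \eqref{floor} so is $g^{(k)}$. Lemma~\ref{onestep}(a) applies with constant $B_i$ and gives $g^{(k)}\to0$. By \eqref{Lr}, $\nabla r(\lambda^{(k)})\to0$. But
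\[
\frac{\partial r}{\partial\lambda_2}-\frac{\partial r}{\partial\lambda_1}=\omega H(\tau),\qquad
\frac{\partial r}{\partial\lambda_1}=-\frac1\tau+\omega\tau H'(\tau).
\]
The first identity forces $\omega_k\to0$, and the second then forces $1/\tau_k\to0$, a contradiction.

By \eqref{boundedsteps}, $\omega_k\ge3^{-k}\omega_0$. So for large $k$
\[
H(\tau_k)\le3^kr_0/\omega_0<4^k\le H(T_k).
\]
This gives $r_k>1/\tau_k>7\eta_k$, and the claim follows from $\delta_k\sim r_k/6$.
\end{proof}

\end{document}
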